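\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\q}{\overline{q}}

\title{Private Sequential Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsitsiklis, Xu, and Xu bounded the number of comparison queries needed to locate a point of $[0,1)$ while hiding it from an adversary who sees the queries but not the responses. We give a short, self-contained proof of their theorem, with the same constants and the same range of parameters. The lower bound comes from a parity argument: every other query, in sorted order, serves as the center of an interval in a cover of the adversary's information set. For the upper bound, a learner who finishes early pads her query sequence with random points.
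\end{abstract}

\section{Introduction}

An adaptive search leaves a trail. Each question depends on earlier answers, so an observer who hears only the questions may still find out what the searcher has learned.

The Private Sequential Learning model of \citet{TXX} measures the cost of hiding this trail. A \emph{learner} must locate a \emph{true value} $v^*\in[0,1)$ within an interval of length $\epsilon$, by comparing it with points of her choice. An \emph{adversary} sees these points, but not the outcomes. The learner has privacy level $L$ if the values that the adversary cannot exclude never fit into fewer than $L$ intervals of length $\delta$. The main theorem of that paper shows that the cost of privacy is additive in $L$. Our purpose is to prove that theorem more simply.

\subsection{Preview of the Main Result}

Assume that $2\epsilon<\delta\le 1/L$. Besides the classical lower bound of $\log(1/\epsilon)$ queries,\footnote{Logarithms are in base 2. Ceilings are omitted in the Introduction only.} the theorem has two parts.

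\begin{enumerate}
\item \emph{An upper bound of $\log(1/(L\epsilon))+2L$.} The original strategy tests $L$ short intervals, called guesses, and simulates a fictitious bisection search if one of them contains $v^*$. We keep the guesses and drop the simulation, since random padding is enough. A list of $L$ points replaces the original estimate by Lebesgue measure.

\item \emph{A lower bound of $\log(\delta/\epsilon)+2L-4$.} This is where most of the simplification occurs. The original proof selects the short gaps between queries, groups them into connected components, bounds the cover number of each component, and treats separately a gap that straddles $\delta$. We replace these steps by one observation: \emph{when points are numbered from left to right, every gap has an odd-numbered endpoint}. The resulting cover does not depend on which gaps are short, so there are no components and no cases.
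\end{enumerate}

The proof uses no outside result. In particular, it includes the bisection lower bound, for which the original paper gives only a sketch.

\subsection{Related Work}\label{sec:related}

The model and Theorem~\ref{thm:main} are due to \citet{TXX}; see also the thesis of \citet{Zhi}. We borrow three ideas from their proof: the evenly spaced guesses, the fact that only short gaps can contain the true value, and the separate counting of queries on the two sides of $\delta$. The halving argument in Section~\ref{sec:complete} is the standard lower bound for binary search.

The closest later work is that of \citet{XXYa}, who place the query complexity between
\[
\max\Big\{\log\frac1\epsilon+L-8,\ \log\frac\delta\epsilon+2L-4\Big\}
\quad\text{and}\quad
\max\Big\{\log\frac1\epsilon+L,\ \log\frac\delta\epsilon+2L\Big\}.
\]
The second term of their lower bound is the one from \citet{TXX}. Their sharper upper bound requires adaptively placed guesses, with different strategies for $\delta\le 2^{-L}$ and $\delta>2^{-L}$. \citet{XXYb} obtain analogous bounds for convex optimization, with gradient responses and a minimax notion of privacy. Their lower bound also combines a bisection estimate with the cover number of an information set, and needs further steps to handle the function class and the privacy criterion. A Bayesian version of the problem, in which the cost is multiplicative in $L$, is studied by \citet{Kuang} and \citet{XXYa}.

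\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:private} recall the definitions, and Section~\ref{sec:main} states the theorem. The whole proof is in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes. The Appendix, which the proof does not use, applies the same covering idea to improve the constant $8$ above to $2$.

\section{The Private Sequential Learning Model}\label{sec:model}

A \emph{learner strategy} of length $N$ uses a random seed $Y$, uniformly distributed on a finite set, and submits distinct queries $q_1,\dots,q_N\in[0,1)$. The response to $q_k$ is $r_k=1$ if $v^*\ge q_k$, and $r_k=0$ otherwise. Each $q_k$ is a function of $(r_1,\dots,r_{k-1},Y)$, and the final estimate is a function of $(r_1,\dots,r_N,Y)$. We write $\q(x,y)$ for the query sequence and $\hat x(x,y)$ for the estimate when $v^*=x$ and $Y=y$.

\section{Private Learner Strategies}\label{sec:private}

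The adversary knows the strategy and sees the query sequence $\q$, but sees neither the seed nor the responses. Her \emph{information set} is
\[
\calI(\q)=\{x\in[0,1):\ \q(x,y)=\q\text{ for some seed value }y\}.
\]
We call $\q$ \emph{possible} if this set is nonempty. The \emph{$\delta$-cover number} $C_\delta(E)$ of a set $E$ is the least number of closed intervals of length at most $\delta$ whose union contains $E$.

\begin{definition}[Private Learner Strategy]
A strategy is \emph{$(\epsilon,\delta,L)$-private} if it meets two conditions.
\begin{enumerate}
\item Accuracy: $|\hat x(x,y)-x|\le\epsilon/2$ for all $x\in[0,1)$ and all seed values $y$.
\item Privacy: $C_\delta(\calI(\q))\ge L$ for every possible $\q$.
\end{enumerate}
\end{definition}

Because every seed value has positive probability, these definitions are equivalent to the probabilistic ones of \citet{TXX}.

\section{Main Result}\label{sec:main}

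Let $N^*(\epsilon,\delta,L)$ be the least length of an $(\epsilon,\delta,L)$-private strategy. The following is Theorem~4.1 of \citet{TXX}, with its rounding convention written out.

\begin{theorem}[Query Complexity]\label{thm:main}
For every integer $L\ge2$ and all $\epsilon,\delta$ with $0<2\epsilon<\delta\le1/L$,
\[
\max\Big\{\Big\lceil\log\frac1\epsilon\Big\rceil,\ \Big\lceil\log\frac\delta\epsilon\Big\rceil+2L-4\Big\}
\ \le\ N^*(\epsilon,\delta,L)\ \le\
\Big\lceil\log\frac1{L\epsilon}\Big\rceil+2L .
\]
\end{theorem}

We fix such $\epsilon$, $\delta$, and $L$ from now on.

\section{Proof of the Upper Bound: Padded Bisection Strategy}\label{sec:upper}

Let $m=\lceil\log(1/(L\epsilon))\rceil$. The \emph{guesses} are the intervals $[i/L,\,i/L+\epsilon)$, for $i=0,\dots,L-1$. The rest of $[0,1)$ consists of $L$ intervals of length $1/L-\epsilon$. Let $F$ be the finite set of interior points that cut each of the latter intervals into $2^m$ equal parts. The seed $Y$ is a uniformly random list of $m$ distinct points of $F$.

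\medskip
\noindent\emph{Phase 1 -- Guess.} Query the $2L$ endpoints of the guesses, from left to right.

\smallskip
\noindent\emph{Phase 2 -- Pad or Bisect.} If $v^*$ lies in a guess, query the list $Y$. Otherwise, perform $m$ steps of bisection on the interval that contains $v^*$.
\medskip

In both cases, Phase 2 queries $m$ distinct points of $F$. The strategy thus makes $2L+m$ distinct queries, and the next proposition gives the upper bound.

\begin{proposition}
The Padded Bisection strategy is $(\epsilon,\delta,L)$-private.
\end{proposition}

\begin{proof}
The learner confines $v^*$ either to a guess or to an interval shorter than $2^{-m}/L\le\epsilon$. The midpoint of that interval is an accurate estimate.

Let $\q$ be possible. Its last $m$ entries form a seed value, and with that seed every point of every guess produces $\q$. Hence $\calI(\q)$ contains all the guesses, and in particular the $L$ points $i/L+i\epsilon/L$, for $i=0,\dots,L-1$. These points are more than $1/L\ge\delta$ apart, so $C_\delta(\calI(\q))\ge L$.
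\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

Fix an $(\epsilon,\delta,L)$-private strategy of length $N$.

\subsection{Information Sets}

Accuracy is used only through the following fact.

\begin{lemma}\label{lem:short}
If an interval $[u,w)\subset[0,1)$ meets $\calI(\q)$ and has no query of $\q$ in its interior, then $w-u\le\epsilon$.
\end{lemma}

\begin{proof}
Choose $x\in[u,w)$ and $y$ with $\q(x,y)=\q$. Every point of $[u,w)$ responds to each query of $\q$ as $x$ does. With seed $y$, all these points therefore lead to the same queries, responses, and estimate. That estimate is within $\epsilon/2$ of each of them.
\end{proof}

\subsection{Completing the Proof of the Lower Bound}\label{sec:complete}

\noindent\emph{Step 1 -- Halving. For each $a\in(0,1]$, some possible $\q$ has at least $\lceil\log(a/\epsilon)\rceil$ queries in $(0,a)$.}

\smallskip
Run the strategy with any fixed seed, starting with $J=[0,a)$. Whenever a query $q$ falls in the interior of $J=[u,w)$, replace $J$ by the longer of $[u,q)$ and $[q,w)$. Answer every query as all points of the updated $J$ would, and let $\q$ be the resulting sequence. The final $J$ is contained in $\calI(\q)$ and has no query in its interior. If $n$ queries lie in $(0,a)$, its length is at least $a2^{-n}$. By Lemma~\ref{lem:short}, $a2^{-n}\le\epsilon$.

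\medskip
\noindent\emph{Step 2 -- Parity. Every possible $\q$ has at least $2L-4$ queries in $[\delta,1)$.}

\smallskip
List these queries as $t_1<\dots<t_K$, and put $t_0=\delta$ and $t_{K+1}=1$. Any $x\in\calI(\q)$ with $x\ge\delta$ lies in some $[t_i,t_{i+1})$, which has length at most $\epsilon$ by Lemma~\ref{lem:short}. One of $i$ and $i+1$ is odd, so
\[
\calI(\q)\ \subset\ [0,\delta]\ \cup\bigcup_{\substack{1\le j\le K+1\\ j\text{ odd}}}[t_j-\epsilon,\ t_j+\epsilon].
\]
Since $2\epsilon<\delta$, this is a cover by at most $K/2+2$ intervals of length at most $\delta$. Privacy gives $K/2+2\ge L$, that is, $K\ge2L-4$.

\medskip
Step 1 with $a=1$ gives $N\ge\lceil\log(1/\epsilon)\rceil$. Step 2, applied to the sequence given by Step 1 with $a=\delta$, gives $N\ge\lceil\log(\delta/\epsilon)\rceil+2L-4$. This proves Theorem~\ref{thm:main}.\qed

\section{Conclusions and Future Work}\label{sec:conclusion}

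The term $2L$ has the same source in both bounds. Two queries create a location that the adversary cannot exclude, and, up to an additive constant, the adversary needs only one interval for every two queries. Random padding suffices because the information set records which true values are possible, however unlikely they may be. Like the original strategy, it is not designed for Bayesian privacy. We have not determined $N^*(\epsilon,\delta,L)$ exactly, and it would be interesting to know whether a better choice of the centers of the cover leads to its exact value.

\appendix

\section{A Lower Bound for Small $\delta$}

In Step 2, any set of centers would do, as long as it contains an endpoint of every short gap. Another choice of centers gives a short proof of the lower bound $\lceil\log(1/\epsilon)\rceil+L-8$ of \citet{XXYa}, with a better constant.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main},
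\[
N^*(\epsilon,\delta,L)\ \ge\ \Big\lceil\log\frac1{3\epsilon}\Big\rceil+L\ \ge\ \Big\lceil\log\frac1\epsilon\Big\rceil+L-2 .
\]
\end{proposition}

\begin{proof}
Fix a private strategy of length $N$ and a seed value. We build a possible sequence $\q$ and mark some of its queries. Start with $[u,w]=[0,1]$, which is longer than $3\epsilon$ because $\epsilon<1/4$.

Put $J=[u+\epsilon,\,w-\epsilon)$, and answer queries as all points of $J$ would, until a query $q$ falls in the interior of $J$. This must happen by Lemma~\ref{lem:short}, because $J$ is longer than $\epsilon$. Mark $q$, and replace $[u,w]$ by the longer of $[u,q]$ and $[q,w]$. If the new interval is still longer than $3\epsilon$, then the new $J$ lies inside the old one and on one side of $q$; answer $q$ accordingly and repeat. Otherwise, complete the run with any point of the old $J$ as the true value.

If $n$ queries are marked, then $2^{-n}\le w-u\le3\epsilon$ at the end, so $n\ge\lceil\log(1/(3\epsilon))\rceil$. At the moment when $q$ is marked, we have $u+\epsilon<q<w-\epsilon$, while $0$, $1$, and all earlier marked queries lie outside $(u,w)$. Hence $0$, $1$, and the marked queries are pairwise more than $\epsilon$ apart.

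The queries cut $[0,1)$ into half-open gaps. By Lemma~\ref{lem:short}, a gap that meets $\calI(\q)$ has length at most $\epsilon$, so one of its endpoints is an unmarked query. The intervals of length $2\epsilon$ centered at the $N-n$ unmarked queries therefore cover $\calI(\q)$. Privacy gives $N-n\ge L$.
\end{proof}

\end{document}
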